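\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\zo}{z^{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for dynamic EKI]{A short convergence proof for dynamic ensemble Kalman inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic ensemble Kalman inversion estimates a fixed parameter from noisy observations made through a changing linear operator. For ergodic data, the main theorem of Weissmann, Chada and Tong bounds the expected loss after $T$ steps at a rate $T^{-\lambda}$, $\lambda<1$, up to mixing times and logarithms. We give a short, self-contained proof of this theorem, which also improves the rate to $T^{-1}$ up to such factors. After division by a suitable square root of the ensemble covariance, the error is a weighted sum of terms that depend on the data alone. One summation by parts then reduces the theorem to a second moment bound for the unweighted sum. The same argument applies to i.i.d.\ and periodic data, and a scalar example shows that the exponent $1$ is optimal.
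\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This work concerns inverse problems in which the unknown is fixed while the way it is measured changes in time, for instance because sensors move or a coefficient of the model fluctuates. Weissmann, Chada and Tong \cite{WCT24} proposed a particle method for such problems, called dynamic ensemble Kalman inversion (DEKI), and gave a convergence rate for correlated observations. The difficulty is that the iterate, the preconditioner and the next observation are all dependent. Our aim is to prove their theorem by separating the algorithm from the data before any expectation is taken.

\subsection{Preliminaries}

Ensemble Kalman inversion (EKI) was formulated in \cite{ILS13}. For a linear model, its deterministic continuous-time version is a gradient flow preconditioned by the sample covariance of the particles \cite{SS17}. Tikhonov regularization was added in \cite{CST20}, and subsampling of the data in \cite{HLS23}.

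To our knowledge, the only earlier argument for the theorem considered here is the one in \cite{WCT24}. It follows the pattern of Markov chain gradient descent \cite{SSY18}. Upper and lower covariance bounds are combined with a descent inequality, the Polyak--\L ojasiewicz inequality and Gronwall's lemma. The remaining bias term depends on the iterates, and is handled through moment bounds and a shift of the iterates by the mixing time.

Our starting point is instead a known property of static linear EKI in continuous time: the propagator of the mean carries a square root of the initial covariance to a square root of the current one. Carrillo and Vaes \cite[Lemma 2.1]{CV19} use this to bound the propagator, and it appears in the closed formula for the mean of Bungert and Wacker \cite[(1.21)]{BW21}. Our identity \eqref{eq:formula} is an analogue of their formula for discrete time and non-commuting operators. Evolving non-symmetric square roots also occur in square root filters \cite{TABHW03} and in \cite{BEHMS23}. The related covariance-weighted norm has recently been used for EKI with non-smooth regularization \cite{W26}.

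We borrow two further ideas. Deducing the convergence of a linear recursion, path by path, from the partial sums of its data is classical in stochastic approximation \cite{KS15,WZ89}. Controlling a dependent sum through conditional expectations of its partial sums, and using their subadditivity, is standard in probability \cite{MW00,PU05}. No result from any of these papers is needed below.

\subsection{Problem formulation}

A ground truth $z_\ast\in\R^d$ is observed through
\[
u_t=S_tz_\ast+w_t,\qquad t\ge1,
\]
where the $S_t\in\R^{p\times d}$ are possibly random and $w_t\sim\mathcal N(0,\Gamma)$. Both $(S_t)$ and $(u_t)$ are adapted to a filtration $(\F_t)$. We write $\|\cdot\|$ for the Euclidean and operator norms, put $A_t=S_t^\top S_t$, and assume throughout that, for a constant $A_{\max}$,
\begin{equation}\label{eq:standing}
\|A_t\|\le A_{\max},\qquad \E[S_{t+1}^\top w_{t+1}\mid\F_t]=0\qquad\text{almost surely.}
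\end{equation}
The second condition holds when $w_{t+1}$ is independent of $\F_t\vee\sigma(S_{t+1})$.

Let $A$ be a symmetric matrix with $0\preceq A\preceq I$, which will be the long-run average of the $A_t$, and let $\alpha>0$. The objective and its minimizer are
\[
\Phi(z)=\frac12(z-z_\ast)^\top A(z-z_\ast)+\frac\alpha2\|z\|^2,
\qquad \zo=(A+\alpha I)^{-1}Az_\ast .
\]

\begin{remark}
This is the setting of \cite{WCT24}, with its conventions made explicit. The first condition in \eqref{eq:standing} is used there in the ensemble collapse lemma, and the second in the first step of the convergence proof. The first factor $\frac12$ in $\Phi$ is missing from the displayed objective in \cite{WCT24}, but the gradient and the minimizer used in that paper are those of $\Phi$.
\end{remark}

\subsection{Model assumptions}

We consider the two data models of \cite{WCT24}. We omit the lower bounds on $\tau_\varepsilon$ imposed there, since we do not need them.

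\begin{assumption}[ergodic data]\label{ass:erg}
For each $\varepsilon>0$ there is an integer $\tau_\varepsilon\ge1$ such that, almost surely,
\[
\big\|\E[A_{t+1+\tau_\varepsilon}\mid\F_t]-A\big\|\le\varepsilon\qquad\text{for all }t\ge1.
\]
\end{assumption}

\begin{assumption}[periodic data]\label{ass:per}
For each $\varepsilon>0$ there is an integer $\tau_\varepsilon\ge1$ such that, almost surely,
\[
\Big\|\frac1{\tau_\varepsilon}\sum_{k=1}^{\tau_\varepsilon}\E[A_{t+k}\mid\F_t]-A\Big\|\le\varepsilon\qquad\text{for all }t\ge1.
\]
\end{assumption}

\subsection{Our contributions}

\begin{itemize}
\item We prove the main theorem of \cite{WCT24}, on ergodic data, by one induction, one summation by parts and the expansion of one square. The proof needs no lower bound on the rate of collapse, no descent or Gronwall inequality, no a priori moment bound on the iterates and no time shift of the iterates.
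\item We obtain the exponent $1$ in place of $\lambda<1$, under a weaker condition on the step size.
\item The companion results for i.i.d.\ and periodic data follow in a few lines. Their statements in \cite{WCT24} each need one restriction, as we show by example.
\end{itemize}

\subsection{Outline}

Section \ref{sec:EKI} recalls the algorithm and states the results. Section \ref{sec:bounds} proves three lemmas, from which the results are deduced in Section \ref{sec:main}. Section \ref{sec:ex} contains the example, and Section \ref{sec:conc} some closing remarks.

\section{Ensemble Kalman inversion with dynamic forward operator}\label{sec:EKI}

DEKI with unperturbed observations and step size $h>0$ moves $J$ particles according to
\begin{equation}\label{eq:DEKI}
z_{t+1}^{(j)}=z_t^{(j)}-hC_t\Big(S_{t+1}^\top\big(S_{t+1}z_t^{(j)}-u_{t+1}\big)+\alpha z_t^{(j)}\Big),
\end{equation}
where
\[
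\bar z_t=\frac1J\sum_{j=1}^Jz_t^{(j)},\qquad
C_t=\frac1J\sum_{j=1}^J(z_t^{(j)}-\bar z_t)(z_t^{(j)}-\bar z_t)^\top .
\]
The quantity to be bounded is the loss $\Delta_t=\Phi(\bar z_t)-\Phi(\zo)$. The initial ensemble may be random. As is implicit in \cite{WCT24}, it has finite expected loss, that is, $\E\|\bar z_0\|^2<\infty$. With $L=A_{\max}+\alpha$, we require that for some $\sigma_l>0$
\begin{equation}\label{eq:init}
C_0\succeq\sigma_lI,\qquad h\|C_0\|\le\frac1{2L}\qquad\text{almost surely.}
\end{equation}
The hypotheses in \cite{WCT24} are
\begin{equation}\label{eq:initWCT}
C_0\succ\sigma_lI,\qquad h\tr C_0\le\min\Big(\frac{\alpha}{JL^2},\frac J\alpha\Big).
\end{equation}
They imply \eqref{eq:init}, because $\|C_0\|\le\tr C_0$, $\alpha\le L$, and $C_0\ne0$ forces $J\ge2$.

We write $a\lesssim b$ if $a\le cb$ for a deterministic constant $c$ that depends only on $\alpha$, $A_{\max}$, $h\sigma_l$, $\|z_\ast\|$, $\tr\Gamma$ and $\E\|\bar z_0\|^2$. In particular, $c$ does not depend on $T$, $\varepsilon$ or $\tau_\varepsilon$.

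\subsection{Main result}

\begin{thm}[ergodic data]\label{thm:main}
Let the ensemble follow \eqref{eq:DEKI} and satisfy \eqref{eq:init}. Under Assumption \ref{ass:erg}, for all $\varepsilon>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\E[\Delta_T]\lesssim\varepsilon+\frac{\tau_\varepsilon(1+\log T)^2}{T}.
\end{equation}
Consequently, for every $\lambda\in(0,1)$,
\begin{equation}\label{eq:WCT}
\E[\Delta_T]\lesssim\varepsilon+\frac{1+\tau_\varepsilon(1+\log\tau_\varepsilon+\log T)}{(1-\lambda)\,T^\lambda}.
\end{equation}
If $\tau_{1/T}=\mathcal O(\log T)$, then $\E[\Delta_T]$ is $\mathcal O(\log(T)^3/T)$, and hence $\mathcal O(\log(T)^2/T^\lambda)$.
\end{thm}

Theorem 2.1 of \cite{WCT24} consists of \eqref{eq:WCT} and the last assertion, under \eqref{eq:initWCT} and for $\lambda=2\alpha\sigma_l\in(0,1)$. We next state the companion results.

\begin{cor}[i.i.d.\ data]\label{cor:iid}
Let the ensemble follow \eqref{eq:DEKI} and satisfy \eqref{eq:init}. Suppose that $\E[A_{t+1}\mid\F_t]=A$ for all $t\ge1$, as is the case for i.i.d.\ operators with $\E[A_1]=A$ drawn independently of the past. Then
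\[
\E[\Delta_T]\lesssim\frac{(1+\log T)^2}{T}.
\]
\end{cor}

\begin{thm}[periodic data]\label{thm:per}
Let the ensemble follow \eqref{eq:DEKI} and satisfy \eqref{eq:init}. Under Assumption \ref{ass:per}, the bound \eqref{eq:main} holds for all $\varepsilon>0$ and $T\ge1$. If moreover there is $\kappa\ge1$ with $\tau_\varepsilon\le\kappa/\varepsilon$ for all $\varepsilon\in(0,1]$, then
\[
\E[\Delta_T]\lesssim\frac{\kappa(1+\log T)^3}{T}.
\]
\end{thm}

\begin{remark}\label{rem:compare}
The last two displayed bounds are $\mathcal O(T^{-\lambda})$ for every $\lambda<1$. They therefore give the i.i.d.\ corollary of \cite{WCT24} for $\lambda<1$, and the periodic theorem of \cite{WCT24} for $\tau_\varepsilon=\mathcal O(1/\varepsilon)$, which is the regime in which it is applied there. Those two statements also allow $\lambda=1$ and arbitrarily large $\tau_\varepsilon$, respectively. Section \ref{sec:ex} shows that they fail in that generality. The ergodic theorem needs no such restriction.
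\end{remark}

\section{Ensemble collapse and error bounds}\label{sec:bounds}

We assume \eqref{eq:DEKI} and \eqref{eq:init} throughout. Until Lemma \ref{lem:moment} we work on a fixed sample path. Let $x_t=\bar z_t-\zo$, and for $t\ge1$ put
\[
H_t=A_t+\alpha I,\qquad M_t=I-hC_{t-1}H_t,\qquad \xi_t=S_t^\top u_t-H_t\zo .
\]
Then $\alpha I\preceq H_t\preceq LI$. Since $\alpha\zo=A(z_\ast-\zo)$, we have
\begin{equation}\label{eq:xi}
\xi_t=(A_t-A)(z_\ast-\zo)+S_t^\top w_t ,
\end{equation}
an expression in which the particles do not appear. The update \eqref{eq:DEKI} reads $z_t^{(j)}-\zo=M_t(z_{t-1}^{(j)}-\zo)+hC_{t-1}\xi_t$. Its sample mean and covariance give
\begin{equation}\label{eq:rec}
x_t=M_tx_{t-1}+hC_{t-1}\xi_t,\qquad C_t=M_tC_{t-1}M_t^\top .
\end{equation}
The same matrix drives both recursions. We therefore define $R_0=(hC_0)^{1/2}$ and $R_t=M_tR_{t-1}$, so that
\begin{equation}\label{eq:R}
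hC_t=R_tR_t^\top,\qquad R_t=R_{t-1}(I-K_t),\qquad\text{where } K_t=R_{t-1}^\top H_tR_{t-1}.
\end{equation}

\begin{lem}[Ensemble collapse]\label{lem:collapse}
For all $t\ge0$, the matrix $R_t$ is invertible, $\|R_t\|^2\le(2L+2\alpha t)^{-1}$, and $0\preceq K_{t+1}\preceq\frac12I$.
\end{lem}

\begin{proof}
The third claim follows from the second, as $0\preceq H_{t+1}\preceq LI$. The first two hold at time $0$ by \eqref{eq:init}. If the claims hold at time $t-1$, then $R_t=R_{t-1}(I-K_t)$ is invertible. Since $(1-k)^{-2}\ge1+2k$ for $0\le k<1$,
\begin{align*}
(hC_t)^{-1}&=R_{t-1}^{-\top}(I-K_t)^{-2}R_{t-1}^{-1}\\
&\succeq(hC_{t-1})^{-1}+2H_t\succeq(2L+2\alpha t)I .
\end{align*}
As $\|R_t\|^2=\|hC_t\|$, this completes the induction.
\end{proof}

The next lemma bounds the error by the partial sums $N_t=\xi_1+\dots+\xi_t$.

\begin{lem}[Pathwise bound]\label{lem:path}
For all $T\ge1$,
\[
\sqrt T\,\|x_T\|\lesssim\|x_0\|+\frac{\|N_T\|}{\sqrt T}+\sum_{t=1}^{T-1}\frac{\|N_t\|}{t^{3/2}} .
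\]
\end{lem}

\begin{proof}
Let $G_t=hR_t^{-1}C_{t-1}=(I-K_t)^{-1}R_{t-1}^\top$. Since $R_t^{-1}M_t=R_{t-1}^{-1}$, the recursion \eqref{eq:rec} becomes $R_t^{-1}x_t=R_{t-1}^{-1}x_{t-1}+G_t\xi_t$. We sum over $t$ and then sum by parts:
\begin{equation}\label{eq:formula}
R_T^{-1}x_T-R_0^{-1}x_0=\sum_{t=1}^TG_t\xi_t=G_TN_T-\sum_{t=1}^{T-1}(G_{t+1}-G_t)N_t .
\end{equation}
Lemma \ref{lem:collapse} gives $\|G_t\|\le2\|R_{t-1}\|\lesssim t^{-1/2}$ and $\|K_t\|\le L\|R_{t-1}\|^2\lesssim t^{-1}$. By \eqref{eq:R} we have $(I-K_{t+1})G_{t+1}=R_t^\top=(I-K_t)^2G_t$, and so
\[
\|G_{t+1}-G_t\|=\|K_{t+1}G_{t+1}-(2I-K_t)K_tG_t\|\lesssim t^{-3/2}.
\]
Insert these bounds in \eqref{eq:formula}, and use $\|R_T\|\lesssim T^{-1/2}$ and $\|R_0^{-1}\|\le(h\sigma_l)^{-1/2}$.
\end{proof}

The weights in Lemma \ref{lem:path} are deterministic, so the dependence between the ensemble and the data plays no further role. We measure the dependence within the data by $\beta_0=0$ and
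\[
\beta_m=\sup_{t\ge1}\,\esssup\Big\|\sum_{k=1}^m\E[A_{t+k}-A\mid\F_t]\Big\|,\qquad m\ge1.
\]
Each summand here has norm at most $A_{\max}+1$.

\begin{lem}[Moment bound]\label{lem:moment}
Let $a\ge1$ and $\varepsilon\ge0$. If $\beta_m\le a+\varepsilon m$ for all $m\le T$, then
\[
\E[\Delta_T]\lesssim\varepsilon+\frac{a(1+\log T)^2}{T}.
\]
\end{lem}

\begin{proof}
Let $1\le t\le n\le T$. By \eqref{eq:standing} and \eqref{eq:xi}, we have $\E\|\xi_t\|^2\lesssim1$ and, almost surely, $\|\E[N_n-N_t\mid\F_t]\|\le\beta_{n-t}\|z_\ast-\zo\|\lesssim a+\varepsilon n$. Since $\xi_t$ is $\F_t$-measurable,
\[
\E\|N_n\|^2=\sum_{t=1}^n\Big(\E\|\xi_t\|^2+2\,\E\big\langle\xi_t,\E[N_n-N_t\mid\F_t]\big\rangle\Big)\lesssim an+\varepsilon n^2 .
\]
Lemma \ref{lem:path} and the triangle inequality in $L^2$ now give
\begin{align*}
\sqrt T\,\big(\E\|x_T\|^2\big)^{1/2}
&\lesssim1+\sqrt a+\sqrt{\varepsilon T}+\sum_{t=1}^{T-1}\Big(\frac{\sqrt a}{t}+\frac{\sqrt\varepsilon}{\sqrt t}\Big)\\
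&\lesssim\sqrt a\,(1+\log T)+\sqrt{\varepsilon T}.
\end{align*}
Finally, $\Delta_T=\frac12x_T^\top(A+\alpha I)x_T\lesssim\|x_T\|^2$.
\end{proof}

\section{Convergence analysis: proof of the main results}\label{sec:main}

It remains to bound $\beta_m$ for each type of data.

\subsection{Ergodic data convergence proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k>\tau_\varepsilon$, conditioning first on $\F_{t+k-1-\tau_\varepsilon}\supseteq\F_t$ shows that $\|\E[A_{t+k}-A\mid\F_t]\|\le\varepsilon$. Hence
\begin{equation}\label{eq:beta}
\beta_m\le(A_{\max}+1)\tau_\varepsilon+\varepsilon m ,
\end{equation}
and Lemma \ref{lem:moment} yields \eqref{eq:main}. The bound \eqref{eq:WCT} follows because
\[
(1-\lambda)(1+\log T)\le1+\log T^{1-\lambda}\le T^{1-\lambda}.
\]
For the last assertion, take $\varepsilon=1/T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Here $\beta_m=0$ for all $m$, so Lemma \ref{lem:moment} applies with $a=1$ and $\varepsilon=0$.
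\end{proof}

\subsection{Periodic data convergence proof}

\begin{proof}[Proof of Theorem \ref{thm:per}]
The tower property gives $\beta_{m+n}\le\beta_m+\beta_n$, and Assumption \ref{ass:per} says that $\beta_{\tau_\varepsilon}\le\varepsilon\tau_\varepsilon$. If $r$ is the remainder of $m$ on division by $\tau_\varepsilon$, we thus have
\[
\beta_m\le\varepsilon m+\beta_r .
\]
This implies \eqref{eq:beta}, and therefore \eqref{eq:main}.

Now suppose that $\tau_\varepsilon\le\kappa/\varepsilon$ for $\varepsilon\in(0,1]$. For $m\ge\kappa$ choose $\varepsilon=\kappa/m$. Then $r<\tau_\varepsilon\le m$, so $r<m/2$, and $\beta_m\le\kappa+\beta_r$. After at most $1+\log_2m$ such steps the index is less than $\kappa$. Hence $\beta_m\le\kappa(A_{\max}+2+\log_2T)$ for all $m\le T$. Apply Lemma \ref{lem:moment} with this value of $a$ and with $\varepsilon=0$.
\end{proof}

\section{A scalar example}\label{sec:ex}

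This section is not needed for the proofs above. It shows that the exponent $1$ is optimal and justifies Remark \ref{rem:compare}. Take $d=p=1$, $A=\alpha=\Gamma=1$ and $z_\ast=2$, so that $\zo=1$ and $\Delta_T=x_T^2$. Let the $w_t$ be independent, and let
\[
S_t=(1+\theta t^{-1/4})^{1/2},\qquad\theta\in\{0,1\}.
\]
We may take $A_{\max}=2$ and $L=3$. Start $J=2$ particles at $0$ and $2$, and set $h=1/18$. Then $x_0=0$ and $C_0=1$, and \eqref{eq:initWCT} holds for every value of $\lambda=2\alpha\sigma_l$ in $(0,1]$.

The numbers $R_t$ and $G_t$ are deterministic and positive. Since $(1-k)^{-2}\le1+6k$ on $[0,\frac12]$, \eqref{eq:R} gives $R_t^{-2}\le R_{t-1}^{-2}+18$. Hence $R_t^{-2}\le18(t+1)$ and $G_t\ge R_{t-1}\ge(18t)^{-1/2}$. As $\xi_t=\theta t^{-1/4}+S_tw_t$, formula \eqref{eq:formula} yields
\begin{equation}\label{eq:lower}
\E[\Delta_T]=R_T^2\bigg[\Big(\theta\sum_{t=1}^TG_tt^{-1/4}\Big)^2+\sum_{t=1}^TG_t^2S_t^2\bigg]
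\ge\frac{\theta\sqrt T+\log T}{324\,(T+1)} .
\end{equation}

\subsection{A constant operator}

For $\theta=0$ the operators are i.i.d., and both assumptions hold with $\tau_\varepsilon=1$. By \eqref{eq:lower}, the expected loss is at least of order $\log(T)/T$. So the exponent $1$ in our results cannot be increased, and the bound $\mathcal O(T^{-\lambda})$ for i.i.d.\ data fails at $\lambda=1$.

\subsection{A slowly averaging operator}

For $\theta=1$, Assumption \ref{ass:per} holds with $\tau_\varepsilon=\lceil(2/\varepsilon)^4\rceil$, because $\frac1\tau\sum_{k=1}^\tau k^{-1/4}\le\frac43\tau^{-1/4}$. The periodic bound stated in \cite{WCT24} is of order
\[
\varepsilon+\frac{(1+\log\tau_\varepsilon)(1+\log\tau_\varepsilon+\log T)}{T^\lambda},
\]
and is used there uniformly in $\varepsilon$. At $\varepsilon=1/T$ it would give $\mathcal O(\log(T)^2/T^\lambda)$, which contradicts \eqref{eq:lower} for $\lambda>\frac12$. A uniform bound of this form therefore requires a growth condition on $\tau_\varepsilon$, such as the one in Theorem \ref{thm:per}.

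\section{Conclusion}\label{sec:conc}

The mean and the covariance of DEKI share a propagator, so the collapse of the ensemble itself supplies the contraction of the error. The data then enter only through the partial sums $N_t$. For instance, Lemma \ref{lem:path} also shows that $\bar z_T\to\zo$ on every path along which $N_t/t\to0$, without any mixing assumption. We have not addressed the following two questions.
\begin{itemize}
\item We have not optimized the powers of $\log T$. By \eqref{eq:lower}, at least one is necessary.
\item With perturbed observations or a nonlinear forward map, the particles no longer undergo a common affine map, and \eqref{eq:rec} acquires additional terms. It would be of interest to know whether the same normalization controls them.
\end{itemize}

\end{document}
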